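# Instance-Optimal Contextual Pricing with Biased Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the instance-dependent regret of contextual pricing with linear demand and an offline log whose parameter is biased by at most $V$. We define a design complexity $\mathcal C_T$ for every offline design, context distribution and elasticity dimension. One policy has regret $O((\mathcal C_T+1)\log^2T)$ on all instances, and every policy has regret $\Omega(\mathcal C_T)$ near each interior instance. The constants do not depend on the dimensions $d_1,d_2$. This answers an open problem of Zhang, Zhu and Xie (2025) and sharpens both of their bounds for scalar elasticity. In that case the rate is $\sqrt T\wedge T/\big(\lambda\wedge V^{-2}+(N\wedge T\wedge V^{-2})\delta^2\big)$, up to logarithms and an additive $d_1$. Here $N$ and $\lambda$ are the size and dispersion of the log, and $\delta$ is its distance from the optimal prices. We also find the worst-case rate up to constant factors: it is $\sqrt{(d_1\wedge d_2)T}\wedge T^{2/3}\wedge\big(V^2T\wedge(VT)^{2/3}+T/\lambda\big)$.

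## 1 Introduction

A firm that learns to price usually starts with records of past sales. These records can replace costly price experiments, but the market that produced them may have changed. Zhang, Zhu and Xie [1] formalized this as *contextual online pricing with biased offline data* (CB-OPOD). Demand is linear in $d_1$ baseline features and $d_2$ elasticity features, and the offline and online parameters differ by at most a known $V$.

Let $\hat\Sigma$ be the Gram matrix of the $N$ offline samples, and let $\lambda=\lambda_{\min}(\hat\Sigma)$. The main theorem of [1] treats $d_2=1$. Outside a corner regime, it bounds the regret by

$$
O\Big(d_1\sqrt T\log T\ \wedge\ \Big(V^2T+\frac{d_1T\log T}{\lambda}\Big)\ \wedge\ \frac{\lambda_{\max}(\hat\Sigma)V^2T\log T+d_1T\log^2T}{\lambda+(N\wedge T)\delta^2}\Big),\tag{1}
$$

where $\delta$ is the distance between the logged and the optimal pricing rules. The lower bound in [1] is

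$$
\tilde\Omega\Big(\sqrt T\wedge\Big(V^2T+\frac{T}{\lambda+(N\wedge T)\delta^2}\Big)\Big).\tag{2}
$$

Three gaps remain. First, (1) and (2) are shown to match when $\lambda\asymp\lambda_{\max}(\hat\Sigma)$. In that case $\lambda\gtrsim N$, and $\delta$ no longer affects the rate. Second, no instance-dependent bound is known for $d_2>1$. Third, the bounds differ by a factor of the dimension. The last two gaps are posed as open problems in [1]. This paper addresses all three.

### 1.1 Main contributions

**A characterization for all instances.** We define $\mathcal C_T$ as the value of a convex design problem. The *Pricing by Design* (PBD) algorithm attains it within a factor $\log^2T$, without knowing the context distribution (Theorem 1). A local minimax lower bound of order $\mathcal C_T$ holds for all policies (Theorem 2). Neither result assumes anything about the coverage or conditioning of the data.

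**Explicit rates.** Evaluating $\mathcal C_T$ gives three further results.

1. For *scalar elasticity*, bias caps both the size and the dispersion of the log at $V^{-2}$ (Theorem 3). Each of (1) and (2) can be off by a power of $T$.
2. For *general elasticity*, the scalar $\lambda+(N\wedge T)\delta^2$ is replaced by the spectrum of a $d_2\times d_2$ Schur complement (Theorem 4).
3. In the *worst case*, we obtain the minimax rate in all of $d_1,d_2,T,V,\lambda$ with no logarithmic gap (Theorem 5). It contains a phase $(VT)^{2/3}$ that is absent from earlier bounds.

| Setting | Reference [1] | This paper |
|---|---|---|
| $d_2=1$, instance-dependent | upper (1), lower (2) | $\sqrt T\wedge\dfrac{T}{\lambda\wedge V^{-2}+(N\wedge T\wedge V^{-2})\delta^2}$, up to logarithms and an additive $d_1$ |
| any $d_2$, instance-dependent | open | $\mathcal C_T$, up to $\log^2T$ |
| any $d_2$, worst case | upper $\tilde O(d\sqrt T\wedge(V^2T+dT/\lambda))$, lower $\Omega(\sqrt T\wedge(V^2T+T/\lambda))$ | $\Theta\big(\sqrt{(d_1\wedge d_2)T}\wedge T^{2/3}\wedge(V^2T\wedge(VT)^{2/3}+T/\lambda)\big)$ |

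*Table 1: Regret bounds for CB-OPOD, with $d=d_1+d_2$.*

### 1.2 Related work

**Online learning with biased offline data.** Cheung and Lyu [8] treat multi-armed bandits with a known bias bound. For linear bandits, Han et al. [9] use directional bias certificates, and Zhou et al. [10] give bounds in terms of the offline spectrum. These bounds are first order in the estimation error, whereas pricing regret is second order. They do not give the rates above.

**Online pricing.** The $\sqrt T$ rate for linear demand appears in [4, 5]. With no offline data and $x=y$, Zhao, Jiang and Yu [6] obtain $\tilde\Theta(\sqrt{dT})$. Chai et al. [7] obtain $\tilde O(\sqrt T)$ for $T>d^4$ under regularity conditions, and they tune exploration through a critical inequality. The trade-off in Theorem 4 is in the same spirit. Bu, Simchi-Levi and Xu [2] discovered the inverse-square dependence on $\delta$ for unbiased logs, and Zhai [3] extended it to contexts.

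**Techniques.** The duality between linear estimators and Gaussian priors goes back to Pinsker; see [11]. Frank–Wolfe steps are classical in experimental design and were used online in [12]. Task-weighted design with matching local lower bounds appears in control [13]. The van Trees inequality [14] was applied to pricing in [4], and [1] used it with a joint prior on the offline and online parameters. Our worst-case instance is a direct sum of small problems, as in [6, 18].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|h\|_W^2=h^\top Wh$. For a function $q$ of the context, $\|q\|_2^2=\mathbb E[q(x,y)^2]$. The minimum $\wedge$ binds more tightly than $+$, and $1/0=\infty$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $R$ and the constants in Assumption 1.

## 2 Problem setup and preliminaries

**Online model.** In period $t=1,\dots,T$, with $T\ge2$, the firm sees a context $(x_t,y_t)\in\mathcal X\times\mathcal Y\subset\mathbb R^{d_1}\times\mathbb R^{d_2}$. Contexts are i.i.d. from an unknown law. The firm charges $p_t$ and observes

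$$D_t=\alpha_*^\top x_t+\beta_*^\top y_t\,p_t+\epsilon_t,$$

where $\theta_*=(\alpha_*,\beta_*)\in\Theta^\dagger\subset\mathbb R^d$ is unknown. We keep the boundedness conditions of [1].

**Assumption 1.** There are known positive constants such that, for all $\theta=(\alpha,\beta)\in\Theta^\dagger$ and $(x,y)\in\mathcal X\times\mathcal Y$,

$$\|\theta\|\le\rho,\quad\|x\|\le x_{\max},\quad\|y\|\le y_{\max},\quad l_\alpha\le\alpha^\top x\le u_\alpha,\quad l_\beta\le b_\theta:=-\beta^\top y\le u_\beta .$$

The optimal price $p^*_\theta=\alpha^\top x/(2b_\theta)$ then lies in $[l,u]$, where $l=l_\alpha/(2u_\beta)$ and $u=u_\alpha/(2l_\beta)$. We assume $l<u$ and, as in [6, 7], take $[l,u]$ as the set of feasible prices.

Suppressing the context, put

$$\bar x=(x,0),\qquad\bar y=(0,y),\qquad z(p)=\bar x+p\bar y,\qquad g(p)=\bar x+2p\bar y .$$

The mean demand at price $p$ is $\theta^\top z(p)$, and the marginal revenue is

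$$\theta^\top g(p)=2b_\theta\,(p^*_\theta-p).\tag{3}$$

We also write $\Sigma_x=\mathbb E[xx^\top]$ and $\Sigma_y=\mathbb E[yy^\top]$.

**Offline data model.** The log consists of $N$ fixed triples $(\hat x_n,\hat y_n,\hat p_n)\in\mathcal X\times\mathcal Y\times[0,2u]$ and their demands. Above $2u$, mean demand would be negative. With $\hat z_n=(\hat x_n,\hat p_n\hat y_n)$,

$$\hat D_n=\theta_*'^\top\hat z_n+\hat\epsilon_n,\qquad\hat\Sigma=\sum_n\hat z_n\hat z_n^\top .$$

Here $\theta_*'\in\Theta^\dagger$ and $\|\theta_*'-\theta_*\|\le V$. The bound $V$ is known, and we may assume $V\le2\rho$. All noise variables are centered, $R$-subgaussian, and independent of each other and of the contexts. The constant $L=(1+x_{\max}^2+(1+4u^2)y_{\max}^2)^{1/2}$ bounds the norms of $\bar x,\bar y,z(p),g(p)$ and $\hat z_n$.

**Pricing policies and performance metrics.** A policy $\pi$ chooses $p_t$, possibly at random, from the log, the past observations and the current context. Its expected loss of revenue against the optimal prices is

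$$\mathrm{Reg}^\pi_{\theta_*',\theta_*}(T)=\mathbb E\sum_{t=1}^Tb_{\theta_*}(y_t)\big(p_t-p^*_{\theta_*}(x_t,y_t)\big)^2 .$$

## 3 The PBD algorithm: upper and lower regret bounds

A *rule* $q$ maps contexts to $[l,u]$. A *design* $\mu$ is a randomized rule. Define

$$\Delta(\mu,q)=\mathbb E_\mu(p-q)^2,\quad\Sigma_\mu=\mathbb E_\mu[z(p)z(p)^\top],\quad M_q=\mathbb E[z(q)z(q)^\top],\quad H_q=\mathbb E[g(q)g(q)^\top].$$

We write $M_\theta,H_\theta$ when $q=p^*_\theta$. By (3), $H_\theta$ converts errors in the parameter into errors in the optimal price.

For $W\succeq0$ and $\Lambda,\Gamma\succ0$, let

$$F(W,\Lambda,\Gamma)=\min_{A,B\in\mathbb R^{d\times d}}\Big\{\operatorname{tr}(A\Gamma^{-1}A^\top)+V^2\|A\|^2+\operatorname{tr}(B\Lambda^{-1}B^\top)+\|W^{1/2}-A-B\|^2\Big\}.\tag{4}$$

This program estimates $W^{1/2}\theta_*$ by combining an offline estimate (Gram matrix $\Gamma$, weight $A$) with an online estimate (Gram matrix $\Lambda$, weight $B$). Its four terms are the offline variance, the offline bias, the online variance and the shrinkage bias. The objective is strongly convex, so the minimizer is unique.

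The **design complexity** is

$$\mathcal C_T(\theta;\hat\Sigma)=T\,\inf_\mu\Big\{\Delta(\mu,p^*_\theta)+F\big(H_\theta,\ I+T\Sigma_\mu,\ I+\hat\Sigma\big)\Big\}.\tag{5}$$

It adds the cost of a price experiment to the cost of the error left after it. We omit $\hat\Sigma$ when it is clear.

The firm cannot solve (5), since it knows neither $\theta_*$ nor the context law. PBD approaches the solution in epochs. Its parameters are

$$\kappa=\frac{l_\beta}{u_\beta},\quad\chi=\frac1{1+L^2},\quad\sigma^2=4(1+R^2+\rho^2),\quad\gamma=1\wedge\frac{l_\beta^2}{2\sigma^2},\quad n_k=\big\lceil(1+\kappa/4)^{k-1}\big\rceil .$$

Let $K$ be the least integer with $2\sum_{k\le K}n_k\ge T$. Then $K\lesssim\log T$ and $n_K\le T$. Set

$$\eta_k=\frac{20L^2\log(4n_k)}{n_k},\qquad w_k=\frac1{2K}+\frac1{2(K-k+1)(K-k+2)},$$

so that $\sum_kw_k\le1$. When $\lambda>0$, let $\check\theta=(\check\alpha,\check\beta)$ be the least-squares estimate from the whole log, and let

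$$\check p=\frac{\operatorname{Proj}_{[l_\alpha,u_\alpha]}(\check\alpha^\top x)}{2\operatorname{Proj}_{[l_\beta,u_\beta]}(-\check\beta^\top y)} .$$

**Algorithm 1 (PBD).**

1. If $V^2T+T/\lambda\le\log^2T$, charge $\check p$ in all periods and skip the remaining steps.
2. Assign each offline sample independently to block $k$ with probability $w_k$, and discard it with the remaining probability. Let $\Gamma_k=I+\sum\hat z_n\hat z_n^\top$ and $\tilde\theta_k'=\Gamma_k^{-1}\sum\hat z_n\hat D_n$, with sums over block $k$. Set $q_1\equiv l$.
3. For $k=1,\dots,K$, until time runs out:

   (a) *Measure.* Charge $q_k$ for $n_k$ periods. Let $W_k$ be $\eta_kI$ plus the average of $g(q_k)g(q_k)^\top$ over these periods.

   (b) *Experiment.* Set $\Lambda_0=I$. For the next periods $j=1,\dots,n_k$, take the minimizer $(A,B)$ of $F(W_k,\Lambda_{j-1},\Gamma_k)$ and put $Q_j=\Lambda_{j-1}^{-1}B^\top B\Lambda_{j-1}^{-1}$. For the current context, charge
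   $$p_j\in\arg\min_{p\in[l,u]}\Big\{\gamma(p-q_k)^2-\chi\,\frac{j(j+1)}{n_k}\,z(p)^\top Q_j\,z(p)\Big\}.$$
   With $z_j=z(p_j)$, set $\Lambda_j=\Lambda_{j-1}+z_jz_j^\top$.

   (c) *Update.* Let $\tilde\theta_k=\Lambda_{n_k}^{-1}\sum_jz_jD_j$. With the minimizer $(A,B)$ of $F(W_k,\Lambda_{n_k},\Gamma_k)$, set
   $$\hat\theta_k=W_k^{-1/2}(A\tilde\theta_k'+B\tilde\theta_k),\qquad q_{k+1}=\operatorname{Proj}_{[l,u]}\Big(q_k+\frac{\hat\theta_k^\top g(q_k)}{2u_\beta}\Big).$$

Step 3(b) moves away from the current rule only as far as the information gained justifies. Step 3(c) is a gradient step on revenue, taken separately for each context.

**Theorem 1.** *Let $\pi$ be Algorithm 1. Under Assumption 1, for every context law, every offline design and all $\theta_*',\theta_*\in\Theta^\dagger$ with $\|\theta_*'-\theta_*\|\le V$,*

$$\mathrm{Reg}^\pi_{\theta_*',\theta_*}(T)\lesssim\big(\mathcal C_T(\theta_*)+1\big)\log^2T .$$

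The proof is in Appendix C.

**Lower bound.** Fix $\theta_0$ and $r\in(0,1]$ such that $\Theta^\dagger$ contains the ball $\mathbb B$ of radius $r$ about $\theta_0$. Define

$$\mathcal N_r(\theta_0)=\big\{(\theta',\theta)\in\mathbb B\times\mathbb B:\ \|\theta'-\theta\|\le V,\ \ T\|p^*_\theta-p^*_{\theta_0}\|_2^2\le r^2\mathcal C_T(\theta_0)\big\}.$$

**Theorem 2.** *Let Assumption 1 hold, and let the noise be $N(0,R^2)$. For every context law and every offline design,*

$$r^2\,\mathcal C_T(\theta_0)\ \lesssim\ \inf_\pi\sup_{(\theta',\theta)\in\mathcal N_r(\theta_0)}\mathrm{Reg}^\pi_{\theta',\theta}(T)\ \lesssim\ \big(\mathcal C_T(\theta_0)+1\big)\log^2T .$$

*The infimum includes policies that know $\theta_0$ and the context law. Algorithm 1 attains the upper bound.*

The proof is in Appendix D.

## 4 Scalar price elasticity

In this section $d_2=1$.

**Assumption 2.** $N\ge1$, $\Sigma_x\succ0$, and $\hat\Sigma_{x,x}\succeq c_0N\Sigma_x$ for some $c_0>0$.

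The condition $\lambda_{\min}(\hat\Sigma_{x,x})\ge cN$ of [1] gives the last inequality with $c_0=c/x_{\max}^2$. Following [1], put $\hat A=\hat\Sigma_{x,x}^{-1}\hat\Sigma_{x,y}$, $\hat p=\hat A^\top x/y$ and $\delta=\|\hat p-p^*_{\theta_*}\|_2$. Define

$$\nu=\lambda\wedge V^{-2}+(N\wedge T\wedge V^{-2})\,\delta^2 .$$

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\mathrm{Reg}^\pi_{\theta_*',\theta_*}(T)\lesssim\sqrt T\ \wedge\ \Big(V^2T+\frac T\lambda\Big)\ \wedge\ \Big(\Big(d_1+\frac T\nu\Big)\log^2T\Big),\tag{6}$$

*with a constant that also depends on $c_0$. Conversely, $\mathcal C_T(\theta_*)+1\gtrsim\sqrt T\wedge T/\nu$, with a constant that also depends on $c_0$ and $\lambda_{\min}(\Sigma_x)$.*

The cap has a simple cause. A log of any size determines online demand only to within $V$, and $V^{-2}$ samples already give that accuracy.

The bound (6) never exceeds (1) by more than a factor $O(\log T)$. Indeed, $\nu\ge(\lambda+(N\wedge T)\delta^2)/(1+L^2NV^2)$ and $N\lesssim\lambda_{\max}(\hat\Sigma)$. Since $\delta\lesssim1$, the additive $d_1$ is absorbed when $\lambda\le T$. When $\lambda>T$, the middle term of (6) is at most a constant times the last term of (1).

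The gain can be polynomial even without contexts. Take $x=y=1$, an interior $\theta_*$ and a single logged price, so that $\lambda=0$.

- **The upper bound (1) is not tight.** Let $N\asymp T^{3/2}$, $V^2=1/T$ and $\delta\asymp1$. Then (1) is of order $\sqrt T\log T$, while (6) is $O(\log^2T)$.
- **The lower bound (2) is not tight.** Let $N=T$, $V^2=T^{-3/4}$ and $\delta^2=T^{-1/4}$. Then (2) is $\tilde\Omega(T^{1/4})$. Theorems 2 and 3 give $\Omega(\sqrt T)$, on a neighborhood where $\delta$ changes by a factor $1+o(1)$. So the rate (2), which [1] attains for well-conditioned logs, cannot be attained for general logs.

The main theorem of [1] also has a corner regime in which $\hat p$ is so close to optimal that charging it is best. A preliminary test, adapted from theirs, preserves this case.

**Proposition 1.** *Let Assumptions 1 and 2 hold, fix $C_0>0$, and suppose that $V^2+1/\lambda\le C_0T^{-1/2}$. There is a policy with regret $O(\delta^2T+1/T)$ whenever $\delta^2\le C_0(V^2+1/\lambda)$. On all instances its regret is $O((1+U_T)\log T)$, where $U_T$ is the right side of (6). The constants may depend on $C_0$, $c_0$ and $\lambda_{\min}(\Sigma_x)$.*

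Both results are proved in Appendix E.

## 5 General price elasticity

### 5.1 An instance-dependent rate

Let $\hat\Sigma_{[V]}=\hat\Sigma(I+V^2\hat\Sigma)^{-1}$, which softly caps the eigenvalues of $\hat\Sigma$ at $V^{-2}$. Define the $d_2\times d_2$ Schur complement $\mathcal I$ by

$$b^\top\mathcal I\,b=\min_{a\in\mathbb R^{d_1}}\|(a,b)\|^2_{\hat\Sigma_{[V]}+TM_{\theta_*}} .$$

It is the information about $\beta_*$ available without experimentation. Assume that $\varsigma:=\lambda_{\min}(\Sigma_x)\wedge\lambda_{\min}(\Sigma_y)>0$, and let $\nu_1\le\dots\le\nu_{d_2}$ be the eigenvalues of $\Sigma_y^{-1/2}\mathcal I\,\Sigma_y^{-1/2}$.

**Theorem 4.** *Under Assumption 1,*

$$\varsigma\Big(\sqrt T\wedge\frac T{\nu_1}\Big)\ \lesssim\ \mathcal C_T(\theta_*)+1\ \lesssim\ d+\inf_{\tau>0}\Big\{\tau+\sum_{i=1}^{d_2}\frac T{\nu_i+\tau}\Big\}.$$

For a fixed context law, the local minimax regret is therefore $\sqrt T\wedge T/\nu_1$, up to logarithmic factors and additive logarithmic terms. The proof is in Appendix F.

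To see the analogue of $\delta^2$, let $V=0$ and $\hat\Sigma_{x,x}\succ0$. Put $\hat A=\hat\Sigma_{x,x}^{-1}\hat\Sigma_{x,y}$ and $A_*=\Sigma_x^{-1}\mathbb E[p^*_{\theta_*}xy^\top]$. Let $\Xi$ and $\Xi_*$ be the Schur complements of the $x$-blocks in $\hat\Sigma$ and $M_{\theta_*}$. Completing the square gives

$$\mathcal I=\Xi+T\,\Xi_*+(\hat A-A_*)^\top\big(\hat\Sigma_{x,x}^{-1}+(T\Sigma_x)^{-1}\big)^{-1}(\hat A-A_*).$$

The first term is the dispersion of the log, and the third is the matrix form of $(N\wedge T)\delta^2$. The second is dispersion created by the optimal prices themselves. It vanishes when $d_2=1$.

### 5.2 The worst-case rate

Let $m=d_1\wedge d_2$ and

$$\Psi(\lambda)=\sqrt{mT}\ \wedge\ T^{2/3}\ \wedge\ \Big(\min\{V^2T,(VT)^{2/3}\}+\frac T\lambda\Big).$$

**Theorem 5.** *Under Assumption 1, Algorithm 1 has regret $O(\Psi(\lambda))$.*

*Conversely, fix any $d_1,d_2\ge1$, $T\ge2$, $V\in[0,6]$ and $\lambda_0\ge0$. There is a problem that satisfies Assumption 1 with absolute constants and $\rho=3$, and has $\lambda\ge\lambda_0$, on which every policy has $\sup_{\|\theta'-\theta\|\le V}\mathrm{Reg}^\pi_{\theta',\theta}(T)\gtrsim\Psi(\lambda_0)$.*

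In the bounds of [1], a bias $V^2\gg T^{-1/2}$ costs $V^2T$ until the purely online rate takes over. Theorem 5 shows that the cost is only $(VT)^{2/3}$. The firm relearns the $(V^4T)^{1/3}$ most important directions and relies on the log for the rest. The proof is in Appendix G.

## 6 Conclusion

The design problem (5) describes the regret of CB-OPOD for arbitrary logs and elasticity features. It gives the rate for scalar elasticity at every condition number, an instance-dependent rate for general elasticity, and the exact order of the worst-case regret. The instance-dependent bounds still differ by a factor $\log^2T$, and the algorithm needs to know $V$. Removing that factor and adapting to an unknown bias remain open.

## Appendix A. Technical challenges and highlights

**Upper bound.** A confidence ellipsoid controls all directions at once and loses a factor of the dimension. PBD avoids this because its prices within an epoch do not depend on the noise used for that epoch's estimate. Its risk is then bounded by the trace formula (4). The design is aimed at the current rule instead of the optimal one. Lemma 2 bounds the cost of this mismatch, and the small weight $\gamma$ makes the errors contract across epochs.

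**Lower bound.** The prior must be hard for every way of experimenting, and it must also be local. A minimax exchange gives the first property. We obtain the second by replacing the prior covariance with the posterior covariance under a nearly optimal design.

## Appendix B. Preliminaries

We use three published results.

*Sion's theorem* [16]. Let $f$ be continuous on a product of two convex subsets of Euclidean spaces, convex in the first argument and concave in the second. If the second set is compact, then $\inf\max f=\max\inf f$.

*Matrix Bernstein inequality* [15, Theorem 7.3.1]. Let $X_i$ be independent, centered, symmetric matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq U$. For $t\ge\|U\|^{1/2}+b/3$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le8\,\frac{\operatorname{tr}U}{\|U\|}\exp\Big(-\frac{t^2/2}{\|U\|+bt/3}\Big).$$

*Van Trees inequality* [14]. Let the coordinates of $\zeta$ be i.i.d. with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density has Fisher information $\pi^2<10$. Let the data follow a regular model with Fisher information $\mathcal J(\zeta)$. For any estimator $\hat\psi$ and vectors $a$ and $h\ne0$,

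$$\mathbb E(\hat\psi-a^\top\zeta)^2\ge\frac{(a^\top h)^2}{10\|h\|^2+\mathbb E\,h^\top\mathcal J(\zeta)h}.$$

### B.1 Properties of the risk function

For $S\succeq0$, write $\Gamma_S=(\Gamma^{-1}+S)^{-1}$. If $GG^\top=S$, Woodbury's identity gives

$$\|h\|_{\Gamma_S}^2=\min_{h'}\big\{\|h'\|^2+\|h+Gh'\|_\Gamma^2\big\}.\tag{7}$$

**Lemma 1.**

*(a) We have*

$$F(W,\Lambda,\Gamma)=\sup\Big\{\operatorname{tr}\big[W(P^{-1}+\Gamma_S+\Lambda)^{-1}\big]:\ P\succ0,\ S\succeq0,\ \operatorname{tr}P\le1,\ \operatorname{tr}S\le V^2\Big\}.$$

*The trace is jointly concave in $(P,S)$ and convex in $\Lambda$. Requiring $P\succeq I/(2d)$ reduces the supremum by at most a factor 2.*

*(b) $F$ is nondecreasing, subadditive and positively homogeneous in $W$, and $F\le\|W\|$. It is nonincreasing in $\Lambda$ and $\Gamma$, convex in $\Lambda$, and concave in $\Gamma^{-1}$. Multiplying $\Lambda$ or $\Gamma$ by $s\in(0,1]$ multiplies $F$ by at most $1/s$.*

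*(c) If $\Lambda\succeq aW$ with $a>0$, then for every integer $j\ge0$,*

$$F\le\frac ja+\operatorname{tr}(W)\min\Big\{\frac1{j+1},\ \frac{V^2}{j+1}+\frac1{\lambda_{\min}(\Gamma)}\Big\}.$$

*Moreover, $F\le\operatorname{rank}(W)/a$ and $F\le2\sqrt{\operatorname{tr}(W)/a}$.*

*(d) Fix $W$ and $\Gamma$. Let $(A,B)$ be the minimizer at $\Lambda\succeq I$, and put $Q=\Lambda^{-1}B^\top B\Lambda^{-1}$. For $\|z\|\le L$ and $\Lambda'\succ0$,*

$$F(\Lambda+zz^\top)\le F(\Lambda)-\chi\,z^\top Qz,\qquad F(\Lambda')\ge F(\Lambda)-\operatorname{tr}[Q(\Lambda'-\Lambda)].$$

*Proof.* (a) Put $A_0=W^{1/2}-A-B$. The objective in (4) is the maximum of

$$\operatorname{tr}(A_0PA_0^\top)+\operatorname{tr}\big(A(\Gamma^{-1}+S)A^\top\big)+\operatorname{tr}(B\Lambda^{-1}B^\top)$$

over $P,S\succeq0$ with $\operatorname{tr}P\le1$ and $\operatorname{tr}S\le V^2$. Exchange the minimum and maximum by Sion's theorem.

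The inner minimum is nonnegative, and it is concave in $(P,S)$ as a minimum of affine functions. Replacing $P$ by $(1-s)P+sI/d$ therefore retains at least a fraction $1-s$ of it. Letting $s\downarrow0$ removes singular $P$, and $s=1/2$ gives the last claim.

For $P\succ0$, minimize row by row using

$$\min_{v_1+v_2+v_3=v}\sum_iv_i^\top C_iv_i=v^\top\Big(\sum_iC_i^{-1}\Big)^{-1}v\qquad(C_i\succ0).$$

This gives the stated trace. It is convex in $\Lambda$ because matrix inversion is operator convex.

(b) Concavity in $\Gamma^{-1}$ follows from (4), and so does $F\le\|W\|$ on taking $A=B=0$. The other claims follow from (a).

(c) Let $\Pi$ project onto the top $j\wedge d$ eigenvectors of $W$, and take $B=\Pi W^{1/2}$. Since $W^{1/2}\Lambda^{-1}W^{1/2}\preceq I/a$, we have $\operatorname{tr}(B\Lambda^{-1}B^\top)\le j/a$. Also $\|(I-\Pi)W^{1/2}\|^2\le\operatorname{tr}(W)/(j+1)$. Taking $A=0$ or $A=(I-\Pi)W^{1/2}$ gives the first bound. For $j=\operatorname{rank}W$ the remainder $(I-\Pi)W^{1/2}$ vanishes. The choice $j=\lfloor\sqrt{a\operatorname{tr}W}\rfloor$ gives the last bound.

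(d) Keep $(A,B)$ fixed. The first inequality then follows from the Sherman–Morrison formula and $z^\top\Lambda^{-1}z\le L^2$. With $(A,B)$ fixed, the objective is a differentiable function of $\Lambda'$ that dominates $F$ and equals it at $\Lambda$. Its gradient there is $-Q$. The finite convex function $F$ has a subgradient at $\Lambda$, which must therefore equal $-Q$. ∎

**Lemma 2 (changing the rule).** *Let $q,q'$ be rules with $\varepsilon=\|q-q'\|_2^2$. Let $\mu$ be a design, and let $\mu'$ be the equal mixture of $\mu$, $q$ and $q'$. Then $\Delta(\mu',q')\le\Delta(\mu,q)+\varepsilon$ and*

$$F(H_{q'},I+n\Sigma_{\mu'},\Gamma)\le6F(H_q,I+n\Sigma_\mu,\Gamma)+40L\sqrt{\varepsilon/n}.$$

*Proof.* First, $\Delta(\mu',q')\le\frac13(2\Delta(\mu,q)+2\varepsilon+\varepsilon)$.

Let $U=\mathbb E[(q-q')^2\bar y\bar y^\top]$, so that $\operatorname{tr}U\le L^2\varepsilon$. From $g(q')=g(q)+2(q'-q)\bar y$ we get $H_{q'}\preceq2H_q+8U$. From $(q-q')\bar y=z(q)-z(q')$ we get $U\preceq2M_q+2M_{q'}\preceq6\Sigma_{\mu'}$. Also $\Sigma_{\mu'}\succeq\Sigma_\mu/3$.

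By Lemma 1(b,c), the term $2H_q$ contributes at most $6F(H_q,I+n\Sigma_\mu,\Gamma)$, and $8U$ contributes at most $16\sqrt{6L^2\varepsilon/n}$. ∎

### B.2 Sampling and online design

**Lemma 3.** *For nonrandom $W$ and $\Lambda$, we have $\mathbb EF(W,\Lambda,\Gamma_k)\le\chi^{-1}F(W,\Lambda,I+w_k\hat\Sigma)$.*

*Proof.* We use a Sherman–Morrison argument in the style of [17]. Let $G\succeq I$ and $\|z\|\le L$, and let $\iota$ be Bernoulli$(w)$. Then

$$\mathbb E(G+\iota zz^\top)^{-1}=G^{-1}-\frac{w\,G^{-1}zz^\top G^{-1}}{1+z^\top G^{-1}z}\preceq G^{-1}-\chi w\,G^{-1}zz^\top G^{-1}\preceq(G+\chi wzz^\top)^{-1}.$$

The indicators of membership in block $k$ are independent. Replacing them one at a time gives $\mathbb E\Gamma_k^{-1}\preceq(I+\chi w_k\hat\Sigma)^{-1}$. Jensen's inequality and Lemma 1(b) finish the proof. ∎

**Lemma 4.** *Given the history before epoch $k$, the event*

$$\mathcal E_k=\big\{\tfrac12(H_{q_k}+\eta_kI)\preceq W_k\preceq\tfrac32(H_{q_k}+\eta_kI)\big\}$$

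*has probability at least $1-1/n_k$.*

*Proof.* Write $n=n_k$, $\tilde g=(H_{q_k}+\eta_kI)^{-1/2}g(q_k)$, $\tilde H=\mathbb E\tilde g\tilde g^\top\preceq I$ and $b=1/(20\log(4n))$. Then $\|\tilde g\|^2\le nb$.

The matrices $X_i=(\tilde g_i\tilde g_i^\top-\tilde H)/n$ satisfy $\|X_i\|\le b$ and $\sum_i\mathbb EX_i^2\preceq b\tilde H$. Obtain $U$ from $b\tilde H$ by raising its top eigenvalue to $b$. Then $\|U\|=b$ and $\operatorname{tr}U/\|U\|\le2n$. Matrix Bernstein with $t=1/2$ bounds the failure probability by $16n\,e^{-3/(28b)}\le1/n$. ∎

**Lemma 5 (online design).** *Condition on everything before Step 3(b) of epoch $k$. Write $n=n_k$, $q=q_k$ and $F(\cdot)=F(W_k,\cdot,\Gamma_k)$. For every design $\mu$,*

$$\mathbb E\Big[\gamma\sum_{j=1}^n(p_j-q(x_j,y_j))^2+nF(\Lambda_n)\Big]\le n\gamma\Delta(\mu,q)+\frac{4n}\chi F(I+n\Sigma_\mu).$$

*Proof.* Put $a_j=j(j+1)/n$, $f_j=F(\Lambda_j)$ and $f_\mu=F(I+n\Sigma_\mu)$. Let $\mathbb E_j$ average over the $j$th context only. Apply the first inequality of Lemma 1(d), and then compare the minimizer $p_j$ with a price drawn from $\mu$. This gives

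$$\mathbb E_j\big[\gamma(p_j-q)^2+a_jf_j\big]\le a_jf_{j-1}+\gamma\Delta(\mu,q)-\chi a_j\operatorname{tr}(Q_j\Sigma_\mu).$$

Let $s=\chi(j+1)/2\le n$. We have $\Lambda_{j-1}+s\Sigma_\mu\succeq\frac sn(I+n\Sigma_\mu)$. Hence Lemma 1(b) and the second inequality of Lemma 1(d) give

$$s\operatorname{tr}(Q_j\Sigma_\mu)\ge f_{j-1}-F(\Lambda_{j-1}+s\Sigma_\mu)\ge f_{j-1}-\frac nsf_\mu .$$

Now $a_j(1-\chi/s)=a_{j-1}$ and $\chi a_jn/s^2\le4/\chi$. Therefore

$$\mathbb E_j\big[\gamma(p_j-q)^2+a_jf_j\big]\le a_{j-1}f_{j-1}+\gamma\Delta(\mu,q)+4f_\mu/\chi .$$

Sum over $j$, using $a_0=0$ and $a_n\ge n$. ∎

### B.3 Evaluating the complexity

Fix $\theta$ and write $H=H_\theta$, $M=M_\theta$, $G_x=\mathbb E\bar x\bar x^\top$ and $G_y=\mathbb E\bar y\bar y^\top$. Since $g(p)=z(p)+p\bar y=2z(p)-\bar x$,

$$H\preceq2M+2u^2G_y,\qquad H\preceq8M+2G_x,\qquad H\preceq2G_x+8u^2G_y .\tag{8}$$

For $\xi\in[0,1/2]$, let $\mu_\xi$ charge $l$ and $u$ with probability $\xi/2$ each, and $p^*_\theta$ otherwise. Both $\bar x$ and $\bar y$ are fixed linear combinations of $z(l)$ and $z(u)$. Hence

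$$\Delta(\mu_\xi,p^*_\theta)\le u^2\xi,\qquad\Sigma_{\mu_\xi}\succeq\tfrac12M+c\,\xi\,(G_x+G_y).\tag{9}$$

Taking $\xi=0$ and using $F\le\|H\|$ shows that $\mathcal C_n\le L^2n$ for all $n$.

**Lemma 6.** *Let $\Pi$ be an orthogonal projector of rank $k$ with $\Pi H\Pi=(\omega/k)\Pi$, where $\omega>0$. Then*

$$\mathcal C_T(\theta)\gtrsim\sqrt{\omega kT}\wedge\frac{\omega kT}{\Phi},\qquad\Phi=k^2+\operatorname{tr}\big[\Pi(\hat\Sigma_{[V/\sqrt k]}+TM)\big].$$

*Proof.* Let $\Gamma=I+\hat\Sigma$ and $t=V^2/k$. Take an orthonormal basis $h_1,\dots,h_k$ of the range of $\Pi$, and put $v_i=t\hat\Sigma(I+t\hat\Sigma)^{-1}h_i$. In Lemma 1(a), choose $P=\Pi/(2k)+I/(2d)$, and let $S$ be $t$ times the projector onto the span of the $v_i$. By (7),

$$\|h_i\|_{\Gamma_S}^2\le\|v_i\|^2/t+\|h_i-v_i\|_\Gamma^2=h_i^\top\hat\Sigma_{[V/\sqrt k]}h_i+\|h_i-v_i\|^2\le h_i^\top\hat\Sigma_{[V/\sqrt k]}h_i+1 .$$

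For $V=0$ the resulting inequality holds directly.

Fix a design $\mu$. Put $D=T\Delta(\mu,p^*_\theta)$ and $J=P^{-1}+\Gamma_S+I+T\Sigma_\mu$. Since $\Sigma_\mu\preceq2M+2\mathbb E_\mu[(p-p^*_\theta)^2\bar y\bar y^\top]$, we have $\operatorname{tr}(\Pi J)\le4\Phi+2L^2D$. With $g=g(p^*_\theta)$, Cauchy–Schwarz gives

$$\omega^2=(\mathbb E\,g^\top\Pi g)^2\le\mathbb E\|g\|_{J^{-1}}^2\ \mathbb E\|\Pi g\|_J^2=\operatorname{tr}(HJ^{-1})\,\frac\omega k\operatorname{tr}(\Pi J).$$

Thus $\mathcal C_T(\theta)\gtrsim\inf_{D\ge0}\{D+\omega kT/(\Phi+D)\}$. Considering $D\le\Phi$ and $D>\Phi$ separately proves the claim. ∎

## Appendix C. Proof of Theorem 1

Write $p^*=p^*_{\theta_*}$. Projection onto an interval is 1-Lipschitz, so

$$|\check p-p^*|\lesssim V+|(\check\theta-\theta_*')^\top\bar x|+|(\check\theta-\theta_*')^\top\bar y| .\tag{10}$$

For a fixed context, both inner products are $RL/\sqrt\lambda$-subgaussian. If the test in Step 1 of the algorithm passes, the regret is therefore $O(V^2T+T/\lambda)=O(\log^2T)$.

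Now suppose that the test fails. We let all $K$ epochs finish, which can only increase the regret. Define

$$\varepsilon_k=\|q_k-p^*\|_2^2,\qquad X_k=\sum_{j=1}^{n_k}(p_j-q_k(x_j,y_j))^2,\qquad F_k=F(W_k,\Lambda_{n_k},\Gamma_k),$$

and $Z_k=\mathcal C_{n_k}(\theta_*;w_k\hat\Sigma)+\log(4n_k)$. Within epoch $k$ we write $n=n_k$.

**Step 1: the design.** Fix a nonrandom design $\mu$. Let $\mu'$ be the mixture of Lemma 2 with $q=p^*$ and $q'=q_k$, and apply Lemma 5 to $\mu'$. On $\mathcal E_k$, Lemma 1(b) gives $F(W_k,\cdot,\cdot)\le\frac32(F(H_{q_k},\cdot,\cdot)+\eta_k)$. On this event, the conditional expectation of $\gamma X_k+nF_k$ is thus at most

$$n\gamma\big(\Delta(\mu,p^*)+\varepsilon_k\big)+\frac{6n}\chi\Big(6F(H_{\theta_*},I+n\Sigma_\mu,\Gamma_k)+40L\sqrt{\varepsilon_k/n}+\eta_k\Big).$$

We have $240L\chi^{-1}\sqrt{n\varepsilon_k}\le\gamma n\varepsilon_k+C$. Take expectations, apply Lemma 3, and then take the infimum over $\mu$. The result is

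$$\mathbb E\big[\mathbf 1_{\mathcal E_k}(\gamma X_k+nF_k)\big]\le2\gamma n\,\mathbb E\varepsilon_k+CZ_k .\tag{11}$$

**Step 2: the estimate.** Condition on the partition of the log, the earlier blocks and epochs, and all contexts of epoch $k$. These determine the prices of epoch $k$, and hence $\Lambda=\Lambda_{n_k}$, $W_k$, $A$ and $B$. The noise of block $k$ and of epoch $k$ is independent of all of them.

We have $\tilde\theta_k-\theta_*=\Lambda^{-1}(\sum_jz_j\epsilon_j-\theta_*)$. Its conditional second-moment matrix is at most

$$\Lambda^{-1}\big(R^2(\Lambda-I)+\rho^2I\big)\Lambda^{-1}\preceq(R^2+\rho^2)\Lambda^{-1}.$$

The same bound holds for $\tilde\theta_k'-\theta_*'$ with $\Gamma_k$ in place of $\Lambda$. Finally,

$$W_k^{1/2}(\hat\theta_k-\theta_*)=A(\tilde\theta_k'-\theta_*')+A(\theta_*'-\theta_*)+B(\tilde\theta_k-\theta_*)-(W_k^{1/2}-A-B)\theta_* .$$

The four terms correspond to those of (4). So the conditional expectation of $\|\hat\theta_k-\theta_*\|_{W_k}^2$ is at most $\sigma^2F_k$.

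**Step 3: contraction.** By (3),

$$q_k+\frac{\theta_*^\top g(q_k)}{2u_\beta}-p^*=\Big(1-\frac{b_{\theta_*}}{u_\beta}\Big)(q_k-p^*).$$

Hence $|q_{k+1}-p^*|\le(1-\kappa)|q_k-p^*|+|(\hat\theta_k-\theta_*)^\top g(q_k)|/(2u_\beta)$. Convexity of the square gives

$$\varepsilon_{k+1}\le(1-\kappa)\varepsilon_k+\frac{\|\hat\theta_k-\theta_*\|^2_{H_{q_k}}}{4\kappa u_\beta^2}.$$

On $\mathcal E_k$ we have $H_{q_k}\preceq2W_k$, and off it we have $\varepsilon_{k+1}\le u^2$. By Step 2, Lemma 4, (11) and the choice of $\gamma$,

$$\mathbb E\varepsilon_{k+1}\le\Big(1-\kappa+\frac{\sigma^2\gamma}{\kappa u_\beta^2}\Big)\mathbb E\varepsilon_k+\frac{CZ_k}n\le\Big(1-\frac\kappa2\Big)\mathbb E\varepsilon_k+\frac{CZ_k}n .$$

**Step 4: summation.** Put $e_k=(1+\kappa/4)^{k-1}\mathbb E\varepsilon_k$. Then $e_1\le u^2$ and $e_{k+1}\le(1-\kappa/4)e_k+CZ_k$. It follows that

$$\sum_kn_k\mathbb E\varepsilon_k\le2\sum_ke_k\lesssim\sum_kZ_k .$$

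Epoch $k$ has regret at most $u_\beta(3n_k\mathbb E\varepsilon_k+2\mathbb EX_k)$. Since $X_k\le n_ku^2$, Lemma 4 and (11) give $\mathbb EX_k\le2n_k\mathbb E\varepsilon_k+CZ_k$. Therefore

$$\mathrm{Reg}^\pi_{\theta_*',\theta_*}(T)\lesssim\sum_{k=1}^K\mathcal C_{n_k}(\theta_*;w_k\hat\Sigma)+\log^2T .\tag{12}$$

For $n\le T$ and $w\le1$, we have $I+n\Sigma_\mu\succeq\frac nT(I+T\Sigma_\mu)$ and $I+w\hat\Sigma\succeq w(I+\hat\Sigma)$. Lemma 1(b) then gives $\mathcal C_n(\theta_*;w\hat\Sigma)\le\mathcal C_T(\theta_*;\hat\Sigma)/w$. As $w_k\ge1/(2K)$, the sum in (12) is at most $2K^2\mathcal C_T(\theta_*)$. ∎

## Appendix D. Proof of Theorem 2

For $(\theta',\theta)\in\mathcal N_r(\theta_0)$, put $\varepsilon=\|p^*_\theta-p^*_{\theta_0}\|_2^2$. Lemma 2 gives

$$\mathcal C_T(\theta)\le6\mathcal C_T(\theta_0)+T\varepsilon+40L\sqrt{T\varepsilon}\lesssim\mathcal C_T(\theta_0)+1 .$$

The upper bound now follows from Theorem 1.

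For the lower bound we may assume $\mathcal C_T(\theta_0)>0$. Write $p_0=p^*_{\theta_0}$, $H=H_{\theta_0}$, $\Gamma=I+\hat\Sigma$ and $\Delta(\mu)=\Delta(\mu,p_0)$.

**Step 1: covariances that are hard for every design.** The pairs $(\Delta(\mu),\Sigma_\mu)$ form a convex set. Apply Sion's theorem to (5), using Lemma 1(a) with $P\succeq I/(2d)$. We obtain a feasible pair $(P,S)$ such that, with $J_\mu=P^{-1}+\Gamma_S+I+T\Sigma_\mu$,

$$v:=\inf_\mu\big\{\Delta(\mu)+\operatorname{tr}(HJ_\mu^{-1})\big\}\in\Big[\frac{\mathcal C_T(\theta_0)}{2T},\frac{\mathcal C_T(\theta_0)}T\Big].$$

Choose a design $\mu^\circ$ with value at most $3v/2$, and set $P_0=J_{\mu^\circ}^{-1}$. Then $\operatorname{tr}P_0\le1$, $\operatorname{tr}(HP_0)\le3v/2$ and $\Delta(\mu^\circ)\le3v/2$. For every $\mu$ we have $P_0^{-1}+\Gamma_S+T\Sigma_\mu\preceq2J_{(\mu+\mu^\circ)/2}$. Hence

$$\operatorname{tr}\big[H(P_0^{-1}+\Gamma_S+T\Sigma_\mu)^{-1}\big]\ge\frac12\Big(v-\frac{\Delta(\mu)+\Delta(\mu^\circ)}2\Big)\ge\frac v8-\frac{\Delta(\mu)}4 .\tag{13}$$

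**Step 2: the prior.** Choose square matrices with $G_1G_1^\top=P_0$ and $G_2G_2^\top=S$. After multiplying them on the right by orthogonal matrices, we may assume that $G_1^\top(I+H/v)G_1$ and $G_2^\top G_2$ are diagonal.

Let $s=s_0r$, where $s_0\le1\wedge R$ is a small constant. Let $\zeta=(\zeta_1,\zeta_2)\in[-1,1]^{2d}$ have the cosine-squared prior, and set

$$\theta=\theta_0+sG_1\zeta_1,\qquad\theta'=\theta+sG_2\zeta_2 .$$

Because the two matrices above are diagonal, every $\zeta$ satisfies

$$\|\theta-\theta_0\|^2+\frac{\|\theta-\theta_0\|_H^2}v\le s^2\operatorname{tr}\big[P_0(I+H/v)\big]\le\frac52s^2,\qquad\|\theta'-\theta\|\le sV .\tag{14}$$

By (3),

$$\psi:=(\theta-\theta_0)^\top g(p_0)=2b_\theta(p^*_\theta-p_0).$$

So $\|p^*_\theta-p_0\|_2^2\le s^2v/l_\beta^2$. Since $V\le2\rho$, the prior is supported on $\mathcal N_r(\theta_0)$ when $s_0$ is small.

**Step 3: from prices to estimates.** Fix a policy. From now on, expectations include the prior. Put $\bar\varepsilon=\frac1T\sum_t\mathbb E(p_t-p^*_\theta)^2$, so the Bayes regret is at least $l_\beta T\bar\varepsilon$. Let $\mu$ be the conditional law of the price given the context, in a uniformly random period. Then

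$$\Delta(\mu)\le2\bar\varepsilon+Cs^2v .\tag{15}$$

Let $\psi_t$ be $\psi$ at the context of period $t$, and estimate it by $\hat\psi_t=2b_{\theta_0}(p_t-p_0)$. Then

$$\hat\psi_t-\psi_t=2b_{\theta_0}(p_t-p^*_\theta)+(b_{\theta_0}/b_\theta-1)\psi_t .$$

By (14), $|b_{\theta_0}/b_\theta-1|\le Cs$ and $\mathbb E\psi_t^2\le\frac52s^2v$. Therefore

$$\frac1T\sum_t\mathbb E(\hat\psi_t-\psi_t)^2\le8u_\beta^2\bar\varepsilon+Cs^4v .\tag{16}$$

**Step 4: van Trees.** Condition on the context of period $t$, which is independent of $\zeta$ and of the earlier data. Write $g=g(p_0)$ for that context.

The likelihood of the earlier data depends on $\zeta$ only through Gaussian demand factors. In the direction $(G_1^{-1}h,h')$, its expected Fisher information is at most

$$\frac{s^2}{R^2}\big(\|h+G_2h'\|_{\hat\Sigma}^2+T\|h\|_{\Sigma_\mu}^2\big).$$

The derivative of $\psi_t$ in that direction is $s\,g^\top h$. Since $s\le R$, the van Trees inequality bounds the conditional mean squared error from below by

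$$\frac{s^2(g^\top h)^2}{10\big(\|h\|_{P_0^{-1}}^2+\|h'\|^2+\|h+G_2h'\|_\Gamma^2+T\|h\|_{\Sigma_\mu}^2\big)} .$$

Optimize over $h'$ using (7), and then over $h$. This gives $\frac{s^2}{10}g^\top(P_0^{-1}+\Gamma_S+T\Sigma_\mu)^{-1}g$. Average over the context and over $t$. By (13), (15) and (16),

$$\frac{s^2}{10}\Big(\frac v8-\frac{\bar\varepsilon}2-Cs^2v\Big)\le8u_\beta^2\bar\varepsilon+Cs^4v .$$

For small $s_0$ this forces $\bar\varepsilon\gtrsim s^2v$. The Bayes regret is thus $\Omega(r^2\mathcal C_T(\theta_0))$. ∎

## Appendix E. Proofs of Theorem 3 and Proposition 1

### E.1 Proof of Theorem 3

We use Theorems 4 and 5, whose proofs do not depend on this section. The first two terms of (6) follow from Theorem 5 with $m=1$.

Since $l_\beta/\rho\le|y|\le y_{\max}$, we have $\nu_1\asymp\mathcal I$. By Theorems 1 and 4, it remains to show that $\mathcal I\asymp\nu$. Write $M=M_{\theta_*}$ and $p^*=p^*_{\theta_*}$. Completing the square gives

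$$\|(a,b)\|_{\hat\Sigma}^2=\|a+\hat Ab\|_{\hat\Sigma_{x,x}}^2+\Xi b^2,\qquad\Xi=\hat\Sigma_{y,y}-\|\hat A\|_{\hat\Sigma_{x,x}}^2\in[0,L^2N].\tag{17}$$

In particular, $\|\hat A\|_{\Sigma_x}^2\le L^2/c_0$.

**Step 1: $\mathcal I\gtrsim\nu$.** Let $\hat M$ be the second-moment matrix of $(x,\hat A^\top x)$. Then $\|\hat M\|\lesssim1$, and (17) gives $\hat\Sigma\succeq c_0N\hat M$. The map $t\mapsto t/(1+V^2t)$ is operator monotone, so

$$\hat\Sigma_{[V]}\succeq c\,(N\wedge V^{-2})\hat M,\qquad\hat\Sigma_{[V]}\succeq\tfrac12(\lambda\wedge V^{-2})I .$$

Every $h=(a,1)$ has $\|h\|\ge1$ and $h^\top(x,\hat A^\top x)-h^\top z(p^*)=y(\hat p-p^*)$. Hence $\|h\|_{\hat M}^2+\|h\|_M^2\gtrsim\delta^2$. Together these facts give $\|h\|^2_{\hat\Sigma_{[V]}+TM}\gtrsim\nu$.

**Step 2: $\mathcal I\lesssim\nu$.** Constants may now depend on $\lambda_{\min}(\Sigma_x)$. Then $\|\hat A\|\lesssim1$ and $\lambda_{\min}(\hat\Sigma_{x,x})\gtrsim N\gtrsim\Xi$. By (17),

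$$\|(a,b)\|^2_{\hat\Sigma}\gtrsim\Xi\,(\|a+\hat Ab\|^2+b^2)\gtrsim\Xi\,\|(a,b)\|^2,$$

so $\Xi\lesssim\lambda$.

The vector $h_1=(-\hat A,1)$ has $\|h_1\|_{\hat\Sigma}^2=\Xi$ and $\|h_1\|\lesssim1$. Therefore $\|h_1\|_{\hat\Sigma_{[V]}}^2\lesssim\lambda\wedge V^{-2}$. Also $\|h_1\|_M^2\lesssim\delta^2$. This gives $\mathcal I\lesssim\lambda\wedge V^{-2}+T\delta^2$.

The vector $h_2=(\alpha_*/(2\beta_*),1)$ has $Mh_2=0$. The last coordinate of $h_1-h_2$ is zero, so

$$\|h_1-h_2\|^2\lesssim\|h_1-h_2\|_M^2=\|h_1\|_M^2\lesssim\delta^2 .$$

As $\|\hat\Sigma_{[V]}\|\lesssim N\wedge V^{-2}$, we get $\mathcal I\le\|h_2\|^2_{\hat\Sigma_{[V]}}\lesssim\lambda\wedge V^{-2}+(N\wedge V^{-2})\delta^2$. The smaller of the two bounds is $O(\nu)$. ∎

### E.2 Proof of Proposition 1

Put $r_0^2=V^2+1/\lambda$. By (10), $\mathbb E\exp((\check p-p^*)^2/(Cr_0^2))\le2$ for each fixed context. Let $\bar r^2=C_1r_0^2\log T$, with $C_1\ge2C_0$ large. By Jensen's and Markov's inequalities, the event $\mathcal E=\{\|\check p-p^*\|_2\le\bar r\}$ has probability at least $1-T^{-2}$.

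Let $Y_t=(\hat p-\check p)^2(x_t,y_t)$. Given the log, these variables are i.i.d. with some mean $\bar Y$. They are bounded by the known number $Y_{\max}=(u+\|\hat A\|x_{\max}\rho/l_\beta)^2\lesssim1$.

The policy charges $\operatorname{Proj}_{[l,u]}\hat p$ up to the first period $\tau$ in which

$$\sum_{t\le\tau}Y_t>8\tau\bar r^2+2Y_{\max}\log T,$$

with $\tau=T$ if there is none. It then runs Algorithm 1 with horizon parameter $T$. The data after $\tau$ are fresh, so this second phase costs $O(U_T)$.

**Case 1: $\delta\le\bar r$.** This case includes the corner regime. On $\mathcal E$ we have $\bar Y\le4\bar r^2$, so $\mathbb Ee^{Y_t/Y_{\max}}\le e^{8\bar r^2/Y_{\max}}$. By the maximal inequality for nonnegative supermartingales, the threshold is crossed with probability at most $T^{-2}$. The total regret is $O(\delta^2T+1/T)$.

For the second claim, it remains to bound the cost of the first phase for every $\delta$.

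**Case 2: $\delta\le5\bar r$.** The cost is $O(r_0^2T\log T)$. We have $r_0^2T=V^2T+T/\lambda\lesssim\sqrt T$ and $\nu\le2/r_0^2+25T\bar r^2\lesssim r_0^{-2}\log T$. Hence $r_0^2T\lesssim U_T$.

**Case 3: $\delta>5\bar r$.** On $\mathcal E$ we have $\bar Y\ge(4\delta/5)^2\ge16\bar r^2$. Given the log, Wald's identity yields

$$\bar Y\,\mathbb E\tau\le8\bar r^2\,\mathbb E\tau+Y_{\max}(1+2\log T).$$

So the cost on $\mathcal E$ is at most $u_\beta\delta^2\mathbb E\tau\lesssim\log T$. The complement of $\mathcal E$ contributes $O(1/T)$. ∎

## Appendix F. Proof of Theorem 4

Write $H=H_{\theta_*}$, $M=M_{\theta_*}$ and $\Gamma=I+\hat\Sigma$.

**Upper bound.** Since $\mathcal C_T\le L^2T$, we may assume $\tau\le T$. Every feasible $S$ in Lemma 1(a) satisfies $S\preceq V^2I$, so $\Gamma_S\succeq\hat\Sigma_{[V]}$. Use the design $\mu_\xi$ with $\xi=\tau/(2T)$, and put $J=I+\hat\Sigma_{[V]}+TM+\tau G_y$. By (8) and (9),

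$$\mathcal C_T\lesssim\tau+T\operatorname{tr}(MJ^{-1})+T\operatorname{tr}(G_yJ^{-1}).$$

The middle term is at most $d$. The lower right block of $J^{-1}$ is the inverse of a Schur complement that dominates $\mathcal I+\tau\Sigma_y$. The last term is therefore at most $\sum_iT/(\nu_i+\tau)$.

**Lower bound.** If $\nu_1>l^2T/4$, the left side is $O(1)$ and there is nothing to prove. Otherwise, choose a unit vector $h=(a,b)$ such that $s:=\|b\|_{\Sigma_y}>0$ and $\|h\|^2_{\hat\Sigma_{[V]}+TM}=\nu_1s^2$. Then $\|h\|_M\le ls/2$.

At the optimal price $p$ we have $g(p)=z(p)+p\bar y$ and $\bar x=z(p)-p\bar y$. The triangle inequality gives $\|h\|_H\ge ls/2$ and $\|a\|_{\Sigma_x}\le2us$. Thus $\varsigma\le(1+4u^2)s^2$ and $\omega:=\|h\|_H^2\gtrsim\varsigma$. Lemma 6 with $\Pi=hh^\top$ yields

$$\mathcal C_T\gtrsim\sqrt{\omega T}\wedge\frac{\omega T}{1+L^2\nu_1}\gtrsim\varsigma\Big(\sqrt T\wedge\frac T{\nu_1}\Big).\qquad∎$$

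## Appendix G. Proof of Theorem 5

### G.1 Upper bound

Since $(VT)^{2/3}=(V^2T)^{1/3}(\sqrt T)^{2/3}$, we have $\Psi(\lambda)\ge\sqrt T\wedge(V^2T+T/\lambda)$. If the test in Step 1 of the algorithm passes, the regret is $O(V^2T+T/\lambda)=O(\Psi(\lambda))$. Otherwise $\log^2T\lesssim\Psi(\lambda)$, and it suffices to bound the sum in (12).

By (8) and (9), $\Sigma_{\mu_\xi}\succeq c\xi H$. For an integer $1\le j\le n$, Lemma 1(c) with $\xi=\frac12\sqrt{j/n}$ gives

$$\mathcal C_n(\theta_*;w\hat\Sigma)\lesssim\sqrt{jn}+n\min\Big\{\frac1{j+1},\ \frac{V^2}{j+1}+\frac1{w\lambda}\Big\}.$$

This also holds for $j=0$ by letting $\xi\downarrow0$, and for $j>n$ because $\mathcal C_n\le L^2n$. The choices $j=\lfloor n^{1/3}\rfloor$, $j=0$ and $j=\lfloor(V^4n)^{1/3}\rfloor$ give bounds of order

$$n^{2/3},\qquad V^2n+\frac n{w\lambda},\qquad(Vn)^{2/3}+\frac n{w\lambda}.$$

Next, one of $G_x,G_y$ has rank at most $m$. Use the matching inequality in (8). Apply the square-root bound of Lemma 1(c) to $M$ and the rank bound to the other matrix. This gives $\mathcal C_n\lesssim\xi n+\sqrt n+m/\xi$. For $m\le n$, the choice $\xi=\frac12\sqrt{m/n}$ yields $\mathcal C_n\lesssim\sqrt{mn}$. For $m>n$ this bound is trivial.

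Finally, $n_k\lesssim T(1+\kappa/4)^{k-K}$ and $1/w_k\le2(K-k+2)^2$. Each of the four bounds therefore sums over the epochs to a constant times its value at $n=T$, $w=1$. Their minimum is $O(\Psi(\lambda))$.

### G.2 Lower bound

**Step 1: the model.** Index coordinates from $0$, and write $e_i$ for the basis vectors. Let $\mathcal X$ and $\mathcal Y$ consist of the vectors $(1,v)$ with $\|v\|\le\sqrt2$. Let $\Theta^\dagger$ be the ball of radius $1/4$ about $\theta_0=(2e_0,-e_0)$, and let the noise be $N(0,1)$. Assumption 1 holds with $\rho=3$, $[l_\alpha,u_\alpha]=[\frac32,\frac52]$ and $[l_\beta,u_\beta]=[\frac12,\frac32]$. Also $p^*_{\theta_0}\equiv1$.

Put $h_i=(e_i,-e_i)/\sqrt2$ for $0\le i<m$, and fix an integer $1\le k\le\max\{1,m-1\}$.

- If $m\ge2$, coordinates $1,\dots,k$ of both $x$ and $y$ equal the same uniformly random signed basis vector of $\mathbb R^k$. Let $\Pi$ project onto the span of $h_1,\dots,h_k$.
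- If $m=1$, let $\Pi=h_0h_0^\top$.

In both cases, any remaining coordinates of $x$, and of $y$, are drawn independently and uniformly from a unit sphere. Then $\Sigma_x,\Sigma_y\succ0$, as [1] requires. Direct calculation gives $\Pi M_{\theta_0}=0$ and $\Pi H_{\theta_0}\Pi=\Pi/(2k)$.

**Step 2: the log.** Take $n_0=\lceil5\lambda_0\rceil$ copies of each of the triples

$$(e_0\pm e_j,\ e_0,\ 1)\ \ (1\le j<d_1),\qquad(e_0,\ e_0\pm e_j,\ 1)\ \ (1\le j<d_2),\qquad(e_0,\ e_0,\ 1\pm\tfrac12).$$

The matrix $\hat\Sigma$ is block diagonal. It equals $2n_0I$ away from the two intercept coordinates. On those two coordinates it dominates

$$n_0\begin{pmatrix}2&2\\2&5/2\end{pmatrix}\succeq\tfrac29n_0I .$$

Hence $\lambda\ge\lambda_0$. Also $h_0^\top\hat\Sigma h_0=n_0/4$, and $h_i^\top\hat\Sigma h_i=2n_0$ for $i\ge1$.

**Step 3: the choice of $k$.** By Step 2, $\operatorname{tr}(\Pi\hat\Sigma_{[V/\sqrt k]})\le k\min\{2n_0,k/V^2\}$. Lemma 6 and Theorem 2 with $r=1/4$ show that every policy has worst-case regret at least a constant times

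$$\sqrt{kT}\ \wedge\ \frac Tk\ \wedge\ \Big(\frac{V^2T}k+\frac T{\lambda_0}\Big).$$

Let $k_0=m\wedge T^{1/3}$. For each real $t\in[1,k_0]$, the integer $k=\max\{1,\lceil t\rceil-1\}$ is allowed and lies in $[t/2,t]$. It also satisfies $T/k\ge\sqrt{kT}$.

Taking $t=k_0$ gives a lower bound of order $\sqrt{k_0T}\wedge T/\lambda_0$. Taking $t=\operatorname{Proj}_{[1,k_0]}((V^4T)^{1/3})$ gives one of order $\sqrt{k_0T}\wedge V^2T\wedge(VT)^{2/3}$. Since $\sqrt{k_0T}=\sqrt{mT}\wedge T^{2/3}$, the larger of these two expressions is at least $\Psi(\lambda_0)/2$. ∎
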